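# The Cost of a Non-Integer Weight in Ternary ReLU Regression Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary neural networks (NNs), whose weights and biases all lie in $\{-1,0,+1\}$, can be evaluated without multiplications. They reproduce any integer weight exactly, but they cannot represent even the map $x\mapsto x/2$. In this paper, we ask how accurately they can imitate an NN with non-integer weights. Let $f$ be computed on $[0,1]^d$ by a real-weight NN with Rectified Linear Unit (ReLU) activations, and suppose that some linear piece of $f$ has a non-integer coefficient. We prove that, for large width $n$, the smallest $L^p$ error with which a ternary NN of depth $L$ approximates $f$ is $n^{-\alpha L+O(\log L)}$, where $\alpha=d/\max\{p,d+2\}$. Thus the exponent per layer is the same for all such targets, it changes its form at $p=d+2$, and it improves when the NN receives inputs on which the target does not depend. The lower bound comes from the total variation of the slope. The matching NN produces small numbers by cancellation, using a randomized sieve that takes one layer per round.

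## 1 Introduction

The memory and arithmetic required by large neural networks (NNs) have motivated models with very few parameter values. In ternary models such as BitNet b1.58 (Ma et al., 2024), the weights are $-1$, $0$ and $+1$, so matrix products reduce to additions and subtractions. A basic theoretical problem is to find how much width and depth are needed to make up for this restriction.

Nakahara et al. (2025) studied the strictest version of the model, in which the biases are also ternary and there is no scale factor. They showed that an edge with an integer weight can be replaced by a bundle of ternary edges. The construction of Montúfar et al. (2014) uses only integers, and so they obtained ternary NNs with exponentially many linear regions.

We ask what replaces this bundle when the weight is not an integer. A ternary NN takes integer values at integer points, so it cannot approximate $x/2$ uniformly on $[0,1]$. For regression, however, the relevant error is an average such as the mean squared error, and this error can be made small. The question is how quickly it can decrease with width and depth.

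The usual approximation theorems for quantized ReLU NNs do not answer this question. They have a weight such as $1/2$, or a small scale factor, from which they build small numbers. Our NNs have neither, and must obtain small numbers by cancellation among integer multiples of their inputs. The scope of our study is limited to real inputs, unquantized activations and a fixed target. We do not consider training.

Our main contribution is to determine the exponent per layer. For every piecewise linear target on $[0,1]^d$ that has a non-integer coefficient, the best $L^p$ error at depth $L$ and large width $n$ is
$$
n^{-\alpha L+O(\log L)},\qquad \alpha=\frac{d}{\max\{p,\,d+2\}} .
$$
For example, multiplying a single input by the integer $n^s$ takes about $s$ layers. Multiplying it by $1/2$ with root mean squared error $n^{-s}$ takes about $3s$ layers. If the NN also receives a second, irrelevant input, about $2s$ layers are necessary and sufficient. To our knowledge, this exponent has not been determined before for any $d$ or finite $p$.

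Section 2 defines the model and the error. Section 3 describes earlier results and the ideas that we borrow. Section 4 states and proves the theorem, using a construction that is given in the Appendix. Section 5 lists what remains open.

## 2 Preliminaries

As in Nakahara et al. (2025), affine functions are called linear. We write $\sigma(t)=\max\{0,t\}$ and $\tilde x=(x_1,\dots,x_d,1)$. For a real number or vector $v$, we denote by $\langle v\rangle$ its distance to the nearest integer point in the maximum norm $|\cdot|_\infty$.

**Definition 1 (Ternary ReLU regression NNs).** The class $\mathcal T(n,L)$ consists of the functions
$$
F=f^{(L)}\circ\sigma\circ f^{(L-1)}\circ\cdots\circ\sigma\circ f^{(1)}:\mathbb R^d\to\mathbb R,
$$
where $\sigma$ acts on each coordinate, each of the $L-1$ hidden layers has at most $n$ nodes, and all weights and biases of the linear functions $f^{(l)}$ lie in $\{-1,0,1\}$.

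**Definition 2 (Non-integral functions and approximation error).** A function $f:[0,1]^d\to\mathbb R$ is *piecewise linear* if it is continuous and the cube is a finite union of full-dimensional polytopes on each of which $f$ is linear. It is *non-integral* if one of these pieces is $\theta\cdot\tilde x$ with $\theta\notin\mathbb Z^{d+1}$. We put
$$
E_p(f;n,L)=\min_{F\in\mathcal T(n,L)}\|F-f\|_p ,
$$
where the norm is that of $L^p([0,1]^d)$.

Every ReLU NN with real weights computes a piecewise linear function. Every piece of a ternary NN has integer coefficients, and therefore
$$
qF(h/q)\in\mathbb Z\qquad\text{for all }F\in\mathcal T(n,L),\ h\in\mathbb Z^d,\ q\in\mathbb N. \tag{1}
$$

**Example 1 (An edge of weight 1/2).** The function $f(x)=x_1/2$ is non-integral. By (1), every ternary NN has error at least $1/2$ at $(1,0,\dots,0)$.

## 3 Previous Studies

The replacement of integer weights mentioned above is the following.

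**Proposition 1 (Integer weights; Nakahara et al., 2025).** *If $w$ is an integer with $|w|\le M$, then $x\mapsto wx$ is computed by a ternary NN with one hidden layer of $M$ identity nodes, or of $2M$ ReLU nodes.*

The NN makes $M$ copies of the input and adds $|w|$ of them with the sign of $w$. We will also use a standard representation of piecewise linear functions.

**Proposition 2 (Max–min representation; Ovchinnikov, 2002).** *If $f$ is piecewise linear on $[0,1]^d$ with linear pieces $f_1,\dots,f_m$, then $f=\max_i\min_{j\in J_i}f_j$ for finitely many sets $J_i\subset\{1,\dots,m\}$.*

These propositions show that a piecewise linear function with integer coefficients is represented exactly by some ternary NN. Only non-integral targets remain.

Approximation rates for quantized ReLU NNs were obtained by Ding et al. (2019), Beknazaryan (2021; 2022), Güntürk and Li (2021), and Ou et al. (2024). Their constructions use non-integer weights such as $\pm1/2$, or an equivalent rescaling of the output. Soltanalian (2026) studies a fixed target, as we do, but for residual systems whose step size tends to zero with the depth. The closest classical analogue of our problem is approximation by polynomials with integer coefficients (Ferguson, 1980), where obstructions of the type (1) are well known.

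Several tools below are borrowed. The decomposition of an NN into a difference of convex functions appears in Zhang et al. (2018). Repeatedly combining the members of a list and keeping the small combinations is the principle of the sieves of Ajtai et al. (2001) and Blum et al. (2003). Our division procedure combines iterative refinement (Wilkinson, 1963) with ReLU staircases of the kind used by Lu et al. (2021).

## 4 Main Results

We begin by putting the copying idea of Proposition 1 into a form suited to long constructions. Fix a positive integer $T$, which will be close to the depth. Let $\kappa$ be a large even integer, and put
$$
K=2^\kappa,\qquad \ell=\kappa^2,\qquad R=\lceil K^{1/(8T)}\rceil .
$$
We always assume that $K$ is sufficiently large in terms of $T$ and the target. We write $X\lesssim Y$ if $X\le\ell^AY$ for an exponent $A$ that depends only on $d$ and $T$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. In particular, $A$ never depends on the input $x$. Our inductions have $O(T)$ steps, so $A$ may grow from one step to the next.

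**Definition 3 (Programs).** A *program* holds $\lesssim1$ functions on $[0,1]^d$, called *registers*, at each layer. The registers at layer 1 are $x_1,\dots,x_d,1$. Each register at layer $t+1$ is a sum of $\lesssim K$ terms $\pm\sigma(v)$, where each $v$ is a combination of the registers at layer $t$ with integer coefficients of size $\lesssim R$.

A register at layer $t$ is computed by a ternary NN of depth $t+1$ and width $\lesssim KR$. Indeed, make $M$ identical nodes for every term, where $M\lesssim R$ bounds all the coefficients. Each register is then present $M$ times, so any coefficient up to $M$ is realized by ternary edges. For large $K$, the width is at most $K^{1+1/T}$.

In one layer, a program can copy a register, multiply it by an integer of size at most $K$, take its absolute value, or take the minimum or maximum of two registers. We copy registers to later layers without comment.

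The exponent in the theorem has a simple explanation. A function with integer pieces can stay within $\varepsilon$ of a non-integral target only if its slope is typically at least of order $\varepsilon^{-1/d}$. It must then turn back after a distance of order $\varepsilon^{1+1/d}$, so the total variation of its slope is at least of order $\varepsilon^{-1-2/d}$. A ternary NN can supply only $O(n^{L-1})$. Our construction spends its layers in the same proportion. It first multiplies the input by about $\varepsilon^{-1/d}$, and then reduces these large numbers to size $\varepsilon$, gaining a factor of almost $n$ in each layer.

**Theorem 1 (The cost of a non-integer weight).** *Let $f$ be a non-integral piecewise linear function on $[0,1]^d$. There are constants $c,C>0$, depending only on $f$, such that the following hold for all $1\le p<\infty$ and $L\ge2$, with $\alpha=d/\max\{p,d+2\}$.*

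*(a) For every $n\ge1$,*
$$E_p(f;n,L)\ge c\,n^{-\alpha(L-1)}.$$

*(b) For every $n$ that is sufficiently large in terms of $f$ and $L$,*
$$E_p(f;n,L)\le C\,n^{-\alpha(L-C\log L)}.$$
*A single NN attains this bound for all $p$.*

Part (b) rests on a statement about individual inputs. For $x\in[0,1]^d\setminus\mathbb Q^d$ and real $Q\ge1$, let $q$ be the least integer in $[1,Q]$ that minimizes $\langle qx\rangle$. Put
$$
\delta=\langle qx\rangle,\qquad \delta'=\min_{1\le m<q}\langle mx\rangle,
$$
with $\delta'=1$ if $q=1$. Then $0<\delta<\delta'$. The next proposition says that accuracy about $1/Q$ at $x$ is reached in about $\log_K(Q/(\delta\delta'))$ layers. It is proved in the Appendix.

**Proposition 3 (Approximation at one input).** *Let $f(x)=\theta\cdot\tilde x$ with $\theta\in[0,1)^{d+1}\cap2^{-\ell}\mathbb Z^{d+1}$. There is a family of $O(T^4)$ random programs, each with at most $T+18$ layers and an output register $F$, with the following properties.*

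1. *Every realization of every member satisfies $F\ge f$ on $[0,1]^d$.*
2. *If $x$ and $Q$ satisfy $Q/(\delta\delta')\le K^T$, then some member satisfies $F(x)-f(x)\le K^7/Q$ with probability at least $1-R^{-1/2}$.*

The following lemma measures the inputs that are not covered.

**Lemma 1 (The volume of difficult inputs).** *For $Q\ge1$ and $0<\eta\le1$,*
$$
\operatorname{vol}\{x:\delta\delta'<\eta\}\le C_d\,Q^2\eta^d\log(2/\eta).
$$

*Proof.* The points with $q=1$ contribute at most $(2\eta)^d$. For the other points, let $q'<q$ attain $\delta'$, and let $j\ge0$ be least with $\delta'\le s:=2^j\sqrt\eta$. There are $O(\log(2/\eta))$ possible values of $s$. We have $\delta\le2\eta/s$. For $j=0$ this follows from $\delta<\delta'$, and for $j\ge1$ it follows from $\delta'>s/2$.

Fix $q,q',s$, and let $g=\gcd(q,q')$. If $h,h'$ are integer points nearest to $qx,q'x$, then
$$
q'h-qh'=q(q'x-h')-q'(qx-h).
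$$
This vector is nonzero because $q\delta'>q'\delta$. Its coordinates are multiples of $g$ of size at most $2qs$. Hence $g\le2qs$, and each coordinate has at most $4qs/g+1\le6qs/g$ possible values. Each value allows $g$ residues of $h_i$ modulo $q$.

Thus, modulo 1, each $x_i$ lies within $2\eta/(sq)$ of one of at most $6qs$ points. The volume for fixed $q,q',s$ is therefore at most $(24\eta)^d$. Summing over $q,q',s$ proves the lemma. ∎

*Proof of Theorem 1(a).* Let $F\in\mathcal T(n,L)$, $V=n^{L-1}$ and $g=F-f$. Let $I\subset[0,1]^d$ be an open cube on which $f=\theta\cdot\tilde x$ with $\theta\notin\mathbb Z^{d+1}$. Constants below depend only on $f$.

**The variation of the slope.** Restrict the NN to a line parallel to a coordinate axis. Each component of $f^{(1)}$ is linear with slope at most 1 in absolute value. If $u=u_1-u_2$ with $u_1,u_2$ convex and $B$-Lipschitz, then $\sigma(u)=\max\{u_1,u_2\}-u_2$ has a decomposition of the same kind. A ternary combination of $n$ such functions has one with constant $nB$. Hence $F$ is a difference of two convex $V$-Lipschitz functions, and on the line
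$$
|F'|\le2V,\qquad \operatorname{Var}(F')\le4V, \tag{2}
$$
where $\operatorname{Var}$ denotes total variation.

**The exponent $d/p$.** The integer vectors $(h,q)$ with $q>0$ and $h/q\in I$ generate $\mathbb Z^{d+1}$. Indeed, a large multiple of any one of them remains in this set after a unit vector is added. So one of them satisfies $\theta\cdot(h,q)\notin\mathbb Z$. By (1), $|g(h/q)|\ge c$. By (2), $|g|\ge c/2$ on a cube of side $c'/V$ around $h/q$. After decreasing $c$, we obtain
$$
\|g\|_p\ge c\,V^{-d/p}. \tag{3}
$$

**The exponent $d/(d+2)$.** In this step we use only that $f$ is $C^2$ on $I$ and is not a linear function with integer coefficients there. We claim that, after $I$ is replaced by a suitable closed subcube,
$$
\operatorname{vol}\{x\in I:\langle a\cdot x-f(x)\rangle\le t\}\le Ct\qquad(a\in\mathbb Z^d,\ t>0). \tag{4}
$$
We may assume $t\le1/2$. If $\nabla f$ takes only integer values on $I$, then $f=a^*\cdot x+\beta$ with $a^*\in\mathbb Z^d$ and $\beta\notin\mathbb Z$. For $a=a^*$, the set in (4) is then empty when $t<\langle\beta\rangle$, which suffices. If $\nabla f$ takes a non-integer value, choose the subcube so that some $\partial_if$ stays in a closed interval containing no integer.

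In every remaining case, there is a coordinate direction in which the derivative of $a\cdot x-f$ has constant sign and absolute value in $[\mu,\mu+1]$, for some $\mu\ge c$. On each segment of $I$ in this direction, the set in (4) consists of at most $\mu+3$ intervals of length at most $2t/\mu$. This proves (4).

Take any $t>4\|g\|_1/\operatorname{vol}(I)$. Then $|g|<t$ on at least three quarters of $I$. Put $G=c_1t^{-1/d}$ with a small constant $c_1$. We may assume $G\ge\max\{1,2\sup_I|\nabla f|_\infty\}$, since otherwise $t\ge c$.

The pieces of $F$ have integer coefficients. By (4), the part of $I$ where $|g|<t$ and $|\nabla F|_\infty\le G$ has volume at most $(3G)^dCt\le\operatorname{vol}(I)/4$. So $|g|<t$ and $|\nabla g|_\infty\ge G/2$ on at least half of $I$. It follows that
$$
\sum_{i=1}^d\int_{I\cap\{|g|<t\}}(\partial_ig)^2\,dx\ \ge\ c\,t^{-2/d}.
$$
Let $\bar g$ be $g$ clipped to $[-t,t]$. On a segment of $I$ parallel to an axis, integration by parts and (2) give
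$$
\int_{\{|g|<t\}}(g')^2=\int\bar g'g'\le t\,\bigl(2\sup|g'|+\operatorname{Var}(g')\bigr)\le CtV .
$$
Integrating over the other coordinates, we get $t^{-2/d}\le CtV$. Hence
$$
\|g\|_p\ge\|g\|_1\ge c\,V^{-d/(d+2)}. \tag{5}
$$
Inequalities (3) and (5) prove (a). ∎

*Proof of Theorem 1(b).* First let $f$ be as in Proposition 3, so that $0\le f\le d+1$. Run $16dT^2$ independent copies of every member of the family in parallel. Let $F$ be the minimum of all their outputs and the constant $d+1$. A binary tree computes this minimum in $O(\log(2dT))$ further layers, and $0\le F-f\le d+1$.

If $\delta\delta'\ge QK^{-T}$ at $x$, then $F(x)-f(x)>K^7/Q$ has probability at most $R^{-8dT^2}\le K^{-dT}$. Lemma 1 therefore gives
$$
\mathbb E\operatorname{vol}\{F-f>K^7/Q\}\lesssim Q^{d+2}K^{-dT}
$$
for $1\le Q\le K^T$. For larger $Q$ this inequality is trivial. Taking $Q=K^7/t$, we obtain
$$
\mathbb E\|F-f\|_{d+2}^{d+2}\lesssim K^{-(d+2)T}+K^{7(d+2)-dT}\int_{K^{-T}}^{d+1}\frac{dt}{t}\lesssim K^{7(d+2)-dT}.
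$$
We fix a realization that attains this bound.

For an arbitrary linear function, compute the integer parts of the coefficients exactly, and truncate the fractional parts to $\ell$ binary digits. The truncation error is at most $(d+1)2^{-\ell}$, which is smaller than every fixed power of $1/K$.

For a piecewise linear $f$, approximate all its pieces in parallel and combine them by Proposition 2. The max–min formula is 1-Lipschitz in the maximum norm, and its depth depends only on $f$. We obtain a ternary NN of width at most $K^{1+1/T}$ and depth at most $T+C\log(2T)$ with
$$
\|F-f\|_\infty\le C,\qquad \|F-f\|_{d+2}\le K^{8-dT/(d+2)}. \tag{6}
$$

Given $L$, take $T=L-\lceil C_1\log L\rceil$, where $C_1$ is large enough that this depth is at most $L$. Any remaining layers copy the output. If $T<1$, then (b) holds with $F=0$ and a large $C$.

Let $K$ be the largest power of 4 with $K^{1+1/T}\le n$. For $n\ge4^T$ we have $K^T\ge4^{-T}n^{T-1}\ge n^{T-2}$. Since $K\le n$ and $d/(d+2)\ge1/3$, inequality (6) yields
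$$
\|F-f\|_{d+2}\le n^{-\frac{d}{d+2}(T-26)} .
$$
This proves (b) for $p\le d+2$. For $p>d+2$, apply $\|g\|_p\le\|g\|_\infty^{1-(d+2)/p}\|g\|_{d+2}^{(d+2)/p}$ to $g=F-f$. ∎

**Remark 1.** Let $s\ge2$. By Theorem 1, the least depth at which the error is at most $n^{-s}$ for all large $n$ is $s/\alpha+O(\log s)$. For $p=2$ this is $(1+2/d)s+O(\log s)$. Here $d$ counts all inputs, including those that $f$ ignores. Such inputs help because they provide more integer combinations that nearly cancel.

**Remark 2.** The proof of (5) also covers every $C^2$ target other than a linear function with integer coefficients. Both lower bounds remain valid when some layers use the identity activation, as in Nakahara et al. (2025).

**Remark 3.** The absence of a scale factor matters. If the output may be multiplied by $1/M$, we can round each $M\theta$ to an integer vector and apply Propositions 1 and 2. For large $n$, this gives uniform error $n^{-L+O(1)}$. Without the scale factor, the same root mean squared error requires asymptotically $1+2/d$ times that depth, and a small uniform error is impossible.

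## 5 Conclusion and Future Work

We determined the rate at which wide ternary ReLU regression NNs approximate a fixed real-weight NN. Either the target has integer pieces and is represented exactly, or the best $L^p$ error decreases by a factor of $n^{d/\max\{p,d+2\}}$ per layer, up to $O(\log L)$ layers. For $p>d+2$, the neighborhood of a single rational point forces this rate. For $p<d+2$, it is forced by the oscillation required throughout a region where the target has a non-integer coefficient.

The lower bound holds for all widths, but the upper bound is proved only when the width is large in terms of the depth and the target. We do not know the optimal rate for narrow NNs, or whether the $O(\log L)$ layers used to select the best candidate can be saved. For smooth nonlinear targets we proved only the lower bound (5). It is natural to ask whether polynomials attain it.

## Appendix A: Proof of Proposition 3

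We prove three lemmas first. Lemma 2 reduces the problem to producing a sequence of positive numbers, called *rulers*, that decrease by a factor of about $K$ at a time. Lemmas 3 and 4 produce the rulers.

**Lemma 2 (Division with rulers).** *Let $f$ be as in Proposition 3. Suppose that a program holds registers $\varepsilon_1,\dots,\varepsilon_s$ at layers $t_1<\dots<t_s$. It can be extended to hold a register $F$ at layer $t_s+3$ such that $F\ge f$ everywhere. Moreover, $F-f\lesssim\varepsilon_s$ at every input where $1\lesssim K\varepsilon_1$ and $\varepsilon_{i-1}\lesssim K\varepsilon_i$ for $2\le i\le s$.*

*Proof.* Write $\theta=\sum_{j=1}^\ell2^{-j}\beta_j$ with $\beta_j\in\{0,1\}^{d+1}$. Put $f_m=\sum_{j=m+1}^{\ell}2^{m-j}\beta_j\cdot\tilde x$, so that $f_0=f$ and $f_\ell=0$. We keep approximations $v_m$ of $f_m$ in registers. They start at zero, and $v_\ell$ stays zero. Define
$$
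r_j=\beta_j\cdot\tilde x+v_j-2v_{j-1}=2(f_{j-1}-v_{j-1})-(f_j-v_j).
$$
Whatever the values of the $v_m$, telescoping gives
$$
f_m-v_m=\sum_{j>m}2^{m-j}r_j. \tag{7}
$$
Hence the output $F=v_0+\sum_j|r_j|$ always satisfies $F\ge f$.

For integers $B\ge2$ and $J\ge1$, and for $\varepsilon>0$, define
$$
\psi_B(r)=\sum_{0\le k\le J/B}\bigl[\sigma(r-kB\varepsilon)-\sigma(r-kB\varepsilon-\varepsilon)\bigr].
$$
This vanishes for $r\le0$. If $0\le r\le J\varepsilon$ and $k=\lfloor r/(B\varepsilon)\rfloor$, then both $\psi_B(r)$ and $r/B$ lie in $[k\varepsilon,(k+1)\varepsilon]$. So $\psi_B(r)-\psi_B(-r)$ is within $\varepsilon$ of $r/B$ whenever $|r|\le J\varepsilon$.

For $\varepsilon=\varepsilon_1,\dots,\varepsilon_s$ in turn, update all the registers simultaneously by
$$
v_m\ \leftarrow\ v_m+\sum_{j>m}\bigl[\psi_{2^{j-m}}(r_j)-\psi_{2^{j-m}}(-r_j)\bigr].
$$
If all $|r_j|\le J\varepsilon$ before an update, then (7) gives $|f_m-v_m|\le\ell\varepsilon$ after it. The new residuals then satisfy $|r_j|\le3\ell\varepsilon$. Initially $|r_j|\le d+1$. By the hypothesis on the rulers, one choice of $J\lesssim K$ works for all the updates, and $F-f\lesssim\varepsilon_s$.

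At layer $t_i+1$ we compute the registers $2^e\varepsilon_i$ for $0\le e\le\kappa$. Every integer multiple of $\varepsilon_i$ up to $(J+1)\varepsilon_i$ is a combination of them with coefficients $\lesssim1$. Thus update $i$ takes place at layer $t_i+2$, and one more layer computes $F$. ∎

From now on we fix the input $x$, so that registers are real numbers. A *list* is a tuple $y=(y_i)$ of $\lesssim1$ registers, and $|y|=\sum_i|y_i|$. Its set of *resonances* is
$$
N(y)=\{\xi\in\mathbb R:\langle\xi y_i\rangle<1/10\text{ for all }i\}\ \cup\ \{\xi:|\xi|\ge\Omega\},\qquad\Omega=2^{\kappa^{3/2}}.
$$
The second set is included only to permit a union bound. Since $\Omega$ exceeds every fixed power of $K$, it exceeds all our registers and all the frequencies to which we apply the lemmas.

A *sample* from $y$ is $S=\sum_i\gamma_iy_i$, where the $\gamma_i$ are independent and each is the difference of two independent $\mathrm{Bin}(\ell,1/2)$ variables. These coefficients are the only randomness in our programs. The characteristic function of $S$ satisfies
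$$
\varphi(\xi)=\mathbb Ee^{2\pi i\xi S}=\prod_j\cos^{2\ell}(\pi\xi y_j),\qquad 0\le\varphi(\xi)\le e^{-\ell/10}\quad\text{for }\xi\notin N(y). \tag{8}
$$

**Lemma 3 (One round of the sieve).** *Let $0<w\le\Omega$ and $|y|\le\ell^AKw$, where $A$ is a fixed positive integer. Put $k=\ell^{A+3}K$. Draw independent samples $S_{im}$ from $y$, call a sample a hit if $|S_{im}|<w$, and define*
$$
y'_i=\sum_{m=1}^kS_{im}\mathbf 1[|S_{im}|<w]\qquad(1\le i\le\ell). \tag{9}
$$

*(i) With probability at least $1-1/K$, every point of $N(y')$ is at distance at most $\ell/w$ from $N(y)$.*

*(ii) Suppose that every $\xi\in N(y)$ with $|\xi|\le R/w$ satisfies $|\xi|\lesssim1/(Kw)$. Then, outside an event of probability $\lesssim1/R$, there are $\lesssim1$ hits, and all of them satisfy $|S_{im}|\le(1-1/R)w$.*

*Proof.* (i) Fix $\xi$ at distance greater than $\ell/w$ from $N(y)$, and let $g(t)=\exp(-\pi\ell t^2/w^2)$. The Fourier transform $\hat g$ is a Gaussian probability density with mass at most $2e^{-\pi\ell}$ outside $[-\ell/w,\ell/w]$. By (8) and the symmetry of $S$,
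$$
0\le\mathbb E[g(S)\cos2\pi\xi S]=\int\hat g(\omega)\varphi(\xi+\omega)\,d\omega\le e^{-\ell/10}+2e^{-\pi\ell}.
$$

Next, $S$ is the difference of two independent, identically distributed variables supported in an interval of length $\ell|y|$. Divide this interval into at most $2\ell^{A+2}K$ parts of length at most $w/\sqrt\ell$. By the Cauchy–Schwarz inequality, the two variables fall in the same part with probability at least $1/(2\ell^{A+2}K)$. Thus $\mathbb Eg(S)\ge e^{-\pi}\ell/(2k)$. Since $\mathbf 1[|t|<w]\ge g(t)-e^{-\pi\ell}$, for both signs we obtain
$$
\mathbb E\bigl[(1\pm\cos2\pi\xi S)\,\mathbf 1[|S|<w]\bigr]\ge1/k .
$$
The symmetric variable $X=S\,\mathbf 1[|S|<w]$ therefore satisfies $|\mathbb Ee^{2\pi i\xi X}|\le1-1/k$. Hence $\mathbb E\cos2\pi\xi y_i'\le1/e$, and
$$
\Pr[\langle\xi y'_i\rangle<1/8]\le\frac{1+1/e}{1+1/\sqrt2}<0.9 .
$$
With probability at least $1-0.9^\ell$, some $i$ has $\langle\xi y_i'\rangle\ge1/8$.

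Among the frequencies at distance greater than $\ell/w$ from $N(y)$, choose a net of mesh $1/(40kw)$ with at most $K^2\Omega^2$ points. We have $K^2\Omega^2\,0.9^\ell\le1/K$. Since $|y_i'|\le kw$ and $1/8-1/40=1/10$, a union bound over the net proves (i).

(ii) The inequality of Esseen (1966) states that, for an absolute constant $C_0$ and every $\rho>0$,
$$
\sup_t\Pr[|S-t|\le\rho]\le C_0\,\rho\int_{-1/\rho}^{1/\rho}|\varphi(\xi)|\,d\xi .
$$
For $\rho=w/R$, the hypothesis and (8) make the right side $\lesssim1/(KR)$. There are $\ell k\lesssim K$ samples. So the probability that some sample lies within $w/R$ of $\pm w$ is $\lesssim1/R$.

Covering $[-w,w]$ by $R$ intervals also shows that the expected number of hits is at most $\ell^{A'}$, for some $A'\ge1$. By the Chernoff bound, there are at most $6\ell^{A'}$ hits, except with probability at most $2^{-\ell}$. ∎

We call a list $y$ *clean up to $\Xi$* if $|y|>0$ and every $\xi\in N(y)$ with $|\xi|\le\Xi$ satisfies $|\xi|\le\ell/|y|$.

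**Lemma 4 (One round per layer).** *Let $0\le b\le T+18$, and let a list $y^{(0)}$ be held at layer $t$. There is a random program that holds $\varepsilon_j=|y^{(j)}|$ and a list $y^{(j+1)}$ of length $\ell$ at layer $t+3+j$, for $0\le j\le b$, with the following property. Suppose that $y^{(0)}$ is clean up to $\Xi$, and that $u=|y^{(0)}|$ satisfies $u\Xi\ge K^{b+1/5}$. Then, outside an event of probability $\lesssim1/R$, for $0\le j\le b$:*

*(i) $\varepsilon_j\approx uK^{-j}$;*

*(ii) every point of $N(y^{(j)})$ is at distance $\lesssim K^j/u$ from $N(y^{(0)})$;*

*(iii) every entry of $y^{(j)}$ is a combination of the entries of $y^{(0)}$ with integer coefficients of size $\lesssim1$.*

*On the same event, the last round draws $\lesssim K$ samples from $y^{(b)}$ and uses a threshold $w_b\approx uK^{-b-1}$. If all its hits have size at most $w_b/2$, then $y^{(b+1)}$ is given by (9) and also satisfies (ii).*

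*Proof.* We first implement (9) in one layer. Suppose that the registers $y$, $K^2y$ and $\varepsilon=K^2w$ are present. A sample $S$ and its multiple $\hat S=K^2S$ are then combinations of registers with coefficients of size at most $\ell$. For $v\in\{S,\hat S\}$, put
$$
\Gamma(v)=\sigma(R\hat S+R\varepsilon+v)-\sigma(R\hat S+R\varepsilon)-\sigma(R\hat S-R\varepsilon+v)+\sigma(R\hat S-R\varepsilon).
$$
If $|S|\ge w$, the four arguments are all nonnegative or all nonpositive, and $\Gamma(v)=0$. If $|S|\le(1-1/R)w$, the first two are nonnegative and the last two are nonpositive, and $\Gamma(v)=v$. Unless a sample falls between these two ranges, summing $\Gamma(S)$ and $\Gamma(\hat S)$ over the samples gives exactly $y'$ and $K^2y'$.

At layer $t+2$ we hold $y^{(0)}$, $K^2y^{(0)}$ and $\varepsilon_{-1}=Ku$. Round $j$ applies the above construction to $y^{(j)}$ with $w_j=\varepsilon_{j-1}/K^2$, and computes $\varepsilon_j$ in the same layer.

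We prove (i)–(iii) by induction, together with the fact that the second list equals $K^2y^{(j)}$. All of these hold for $j=0$. For $j\le b$, property (ii), cleanness and $K^j/u\le K^{-1/5}\Xi$ imply
$$
\xi\in N(y^{(j)}),\ |\xi|\le\Xi/2\quad\Longrightarrow\quad|\xi|\le\Delta_j, \tag{10}
$$
for some $\Delta_j$ with $0<\Delta_j\lesssim K^j/u$.

Assume the claims up to $j$. Then $w_j\approx uK^{-j-1}$, so $|y^{(j)}|\le\ell^AKw_j$ for an exponent $A$ independent of $x$. We use this $A$ to fix the number of samples in round $j$.

If $j<b$, then $R\le2K^{1/8}$ gives $R/w_j\le\Xi/2$. By (10), both parts of Lemma 3 apply, conditionally on the earlier rounds. Outside an event of probability $\lesssim1/R$, the layer therefore computes (9) exactly and has $\lesssim1$ hits. This gives (ii), (iii) and the upper bound in (i) for $j+1$.

For the lower bound, note that $2\Delta_{j+1}\le\Xi/2$. By (10), $2\Delta_{j+1}\notin N(y^{(j+1)})$, so $2\Delta_{j+1}\varepsilon_{j+1}\ge1/10$. This completes the induction.

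For $j=b$, Lemma 3(i) still applies. Since $R\ge2$, the assumption on the hits makes the layer exact. This proves the last assertion. ∎

We will use one elementary *doubling rule*. Let $\Lambda$ be a lattice whose nonzero vectors have maximum norm at least $\lambda$. If $\operatorname{dist}(2^iv,\Lambda)<\lambda/4$ for $0\le i\le m$, then
$$
\operatorname{dist}(v,\Lambda)=2^{-m}\operatorname{dist}(2^mv,\Lambda).
$$
Indeed, twice the lattice point nearest to $2^iv$ is at distance less than $\lambda/2$ from $2^{i+1}v$, and so it is the nearest one.

For a list $z$ and $a\in\frac12\mathbb N$, let $D_a(z)$ be the list of all $2^iz_j$ with $0\le i\le a\kappa$. It is computed from $z$ in $\lceil a\rceil$ layers, and $K^a|z|\le|D_a(z)|\le2K^a|z|$.

*Proof of Proposition 3.* The family consists of two kinds of programs.

- **Parameters $(a,b)$.** Apply Lemma 4 with $b$ to $y^{(0)}=D_a(\tilde x)$. Use $\varepsilon_0,\dots,\varepsilon_b$ as the rulers in Lemma 2.
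- **Parameters $(a,b,a',b')$.** Start in the same way, and put $z=y^{(b+1)}$. Apply Lemma 4 with $b'$ to $D_{a'}(z)$, using new samples. Use the rulers of both runs, in order, in Lemma 2.

We include all parameters for which the program has at most $T+18$ layers. There are $O(T^4)$ choices, and property 1 follows from Lemma 2. For property 2, fix $x$ and $Q$ with $Q/(\delta\delta')\le K^T$.

**The first run.** Suppose that $Z\ge1$ and $0<\delta_*\le1$ satisfy $\langle mx\rangle\ge\delta_*$ for all integers $1\le m<Z$. At least two consecutive elements $a$ of $\frac12\mathbb N$ satisfy $K\le K^a\delta_*\le K^2$. For one of them there is an integer $b$ with
$$
K^{1/4}\le K^{a-b}Z\le K^{3/4}. \tag{11}
$$
The list $y^{(0)}=D_a(\tilde x)$ has size $u$ with $K^a\le u\le2(d+1)K^a$.

Let $\xi\in N(y^{(0)})$ with $|\xi|<\Omega$. The doubling rule for $\mathbb Z$ gives $\langle\xi\tilde x\rangle<K^{-a}/10$. The integer $m$ nearest to $\xi$ therefore satisfies
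$$
|\xi-m|<K^{-a}/10,\qquad\langle mx\rangle<K^{-a}\le\delta_*/K. \tag{12}
$$
If $|\xi|\le Z/2$, then $|m|<Z$, and (12) forces $m=0$. So $y^{(0)}$ is clean up to $Z/2$.

By (11), Lemma 4 applies. Its rulers satisfy the hypothesis of Lemma 2, and $\varepsilon_b\lesssim K^{3/4}/Z$. Both $\varepsilon_b$ and $y^{(b+1)}$ are held at layer
$$
1+\lceil a\rceil+3+b\le\log_K(Z/\delta_*^2)+9. \tag{13}
$$

**Case 1: $\delta'\le K^6\delta$.** Use a program of the first kind with $Z=Q$ and $\delta_*=\delta$. The layer (13) is at most $T+15$. Lemma 2 gives $F(x)-f(x)\lesssim K^{3/4}/Q$ by layer $T+18$.

**Case 2: $\delta'>K^6\delta$.** Here $x$ is unusually close to a rational point with denominator $q$. We will see that the sieve then produces very small numbers early, and that they can be amplified to start a second run. Use a program of the second kind with $Z=q$ and $\delta_*=\delta'$.

*The last round of the first run.* By (11),
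$$
K^{-3/4}/q\lesssim w_b\lesssim K^{-1/4}/q.
$$
By Lemma 4(iii), every sample $S$ in this round has $\langle qS\rangle\lesssim K^a\delta\le K^2\delta/\delta'$. A hit has $|qS|<1/2$, and hence
$$
|S|=\frac{\langle qS\rangle}{q}\lesssim\frac{K^2\delta}{q\delta'}\le\frac{K^{-4}}q .
$$
Thus every hit has size at most $w_b/2$. The last assertion of Lemma 4 applies to $z=y^{(b+1)}$, and summing the $\lesssim K$ samples gives
$$
|z|\lesssim\frac{K^3\delta}{q\delta'} . \tag{14}
$$
Moreover, every point of $N(z)$ is at distance $\lesssim K^{3/4}q$ from $N(y^{(0)})$. By (12), every $\xi\in N(z)$ with $|\xi|\le\Omega/2$ is therefore within $Kq$ of an integer $m$ with $\langle mx\rangle\le\delta'/K$.

*Amplification.* Let $h$ be an integer point nearest to $qx$. Put
$$
\zeta=x-h/q,\qquad\Lambda=\mathbb Z^d+\mathbb Z\,h/q .
$$
Then $|\zeta|_\infty=\delta/q$. For $1\le m<q$ we have $\langle mh/q\rangle\ge\delta'-\delta$. So all nonzero vectors of $\Lambda$ have norm at least $\delta'/2$.

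For $\xi\in N(z)$ with $|\xi|\le\Omega/2$, take $m$ as in the previous step. The identity $\xi\zeta=(\xi-m)\zeta+mx-mh/q$ gives
$$
\operatorname{dist}(\xi\zeta,\Lambda)\le K\delta+\delta'/K\le2\delta'/K .
$$
Let $a'=\lceil\log_K(\delta'/\delta)\rceil$, $z'=D_{a'}(z)$ and $u'=|z'|$. If $\xi\in N(z')$ and $|\xi|\le Q$, then $2^i\xi\in N(z)$ for $0\le i\le a'\kappa$. The doubling rule for $\Lambda$ now gives
$$
\operatorname{dist}(\xi\zeta,\Lambda)\le2K^{-a'-1}\delta'<\delta/4. \tag{15}
$$
Since $\operatorname{dist}(q\zeta,\Lambda)=\delta$, we have $q\notin N(z')$, and so $qu'\ge1/10$. Together with (14), this yields
$$
\frac1{10q}\le u'\lesssim\frac{K^4}{q}. \tag{16}
$$

*The list $z'$ is clean up to $Q/2$.* Let $\xi\in N(z')$ with $|\xi|\le Q/2$. By (15), there is an integer $m$ with $\langle\xi\zeta+mh/q\rangle<\delta/4$. We may change $m$ by a multiple of $q$, so we can assume $|m-\xi|\le q/2$. Then $|m|\le Q$ and
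$$
\langle mx\rangle\le\langle\xi\zeta+mh/q\rangle+|m-\xi|\,|\zeta|_\infty<\delta .
$$
By the definition of $\delta$, this forces $m=0$, and so $|\xi|\le q/2$. By (14), $|\xi z_j|<1/2$ for every $j$. The doubling rule for $\mathbb Z$ then gives $|\xi z_j|<K^{-a'}/10$. Since $z$ has $\ell$ entries, $|\xi|u'\le\ell/5$, as required.

*The second run.* Take $b'=\max\{0,\lfloor\log_K(Q/q)\rfloor-1\}$. If $b'\ge1$, then (16) gives $u'Q/2\ge K^{b'+1/5}$, so Lemma 4 applies conditionally on the first run. If $b'=0$, the only ruler of the second run is $u'$, and no estimate is needed. In both cases the last ruler is
$$
\lesssim u'K^{-b'}\lesssim K^6/Q .
$$
The two sequences of rulers join as Lemma 2 requires, because $\varepsilon_b\lesssim K^{3/4}/q\lesssim Ku'$. By (13), the last ruler is held at a layer no greater than
$$
\log_K\frac q{\delta'^2}+9+a'+3+b'\le\log_K\frac Q{\delta\delta'}+13\le T+13 .
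$$
Lemma 2 gives $F(x)-f(x)\lesssim K^6/Q$ by layer $T+16$.

In both cases the exceptional events have total probability $\lesssim1/R$. For large $K$, this probability is at most $R^{-1/2}$ and the error is at most $K^7/Q$. This proves Proposition 3. ∎
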